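# Position Auctions with a Capacity Constraint: The Price of Never Moving an Ad

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classical position auction fills the page greedily: it takes the ads one at a time, gives each a position, and never reconsiders. When ads have sizes and share a capacity, the standard greedy rules lose a factor $k$, the number of positions, and the constant-factor mechanisms of Batziou, Birmpas, Chionas and Krysta displace ads that were already placed. We ask whether displacement is necessary. We answer this for deterministic adaptive priority algorithms, the usual formal model of greedy algorithms. Such an algorithm may reorder the unseen ads after every step, but its decisions are final and it is not told the number of ads.

Suppose that every ad takes at most half of the capacity. We show that the best approximation ratio for social welfare, in the worst case over click-through rates, is $\Theta(\log^* k)$. If the first $j$ positions together receive $j^\beta$ clicks, for a fixed $0<\beta<1$, it is $\Theta((\log^* k)^{1-\beta})$. For general matching with a capacity constraint it is $\Theta(\log k/\log\log k)$. The same bounds hold for arbitrary sizes when the algorithm is combined with the rule that shows only the best single ad. The upper bounds come from polynomial-time monotone rules, which yield truthful mechanisms for single-parameter agents even if agents can overstate their sizes.

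## 1 Introduction

In the position auctions of Varian [16] and of Edelman, Ostrovsky and Schwarz [9], the highest bidder receives the first position, the next bidder receives the second, and so on. Every decision is final when it is made. This rule maximizes welfare, and its monotonicity is easy to see.

Batziou, Birmpas, Chionas and Krysta [2] recently gave each ad a size and imposed a capacity on the page. They show that the better of greedy-by-value and greedy-by-density is then only a $k$-approximation. Their remedy is to make assignments tentative, so that a new ad can push earlier ads down the page or off it. This gives a universally truthful $4$-approximation for position auctions and a $6$-approximation algorithm for general matching with a capacity constraint. Displacement is also the main obstacle in their analysis, since a chain of displacements can hurt an agent who raises her bid.

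The failure of two greedy rules leaves room for many others. A greedy algorithm could use any score, change it after every step, reject some ads in order to learn about the market, and keep good positions empty for later. This leads to our question:

> *How much welfare must be lost if an ad, once placed, is never moved or removed?*

We formalize it in the adaptive priority model of Borodin, Nielsen and Rackoff [5]. For deterministic algorithms, the loss in position auctions turns out to be unbounded, and it grows as the iterated logarithm of the number of positions.

### 1.1 Contributions

The table gives the optimal ratio of deterministic adaptive priority algorithms when every ad takes at most half of the capacity. For arbitrary sizes, it gives the optimal ratio of one such algorithm combined with $G(v_{max})$, the rule that outputs the most valuable agent-position pair. The combination may be a lottery or the better of the two outputs.

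| Setting | Optimal ratio |
|---|---|
| General matching | $\Theta(\log k/\log\log k)$ |
| Position auctions, worst-case click-through rates | $\Theta(\log^* k)$ |
| Position auctions, $a_1+\dots+a_j=j^\beta$ for fixed $0<\beta<1$ | $\Theta((\log^* k)^{1-\beta})$ |

- In Section 3, we explain the two restrictions. Without a size bound or $G(v_{max})$, a single large ad forces a ratio of $\Omega(\sqrt k)$. With random sampling of the ads, the ratio is constant.
- In Section 4, we settle general matching. Our rule is monotone even when click-through rates depend on the ad. The lower bound follows from Hardy's inequality.
- In Section 5, we settle position auctions. Our monotone rule makes at most $\log^* k$ passes over the bids. The matching lower bound is our main result. It uses a density increment argument to force an algorithm to crowd the same range of positions again and again.

The lower bounds assume nothing about incentives or running time. They are asymptotic, and the one for position auctions takes effect only for enormous $k$. Our mechanisms do not improve the ratios $4$ and $6$ of [2]. They reduce the loss of greedy rules from $k$ to the smallest possible order. To our knowledge, priority algorithms have not been studied for these problems before.

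### 1.2 Related work

**Ads of different sizes.** The model is that of [2], which is the closest earlier work. Cavallo et al. [7] use local search for rich ads. Aggarwal et al. [1] study rules that are monotone both in the bid and in the reported ad formats, and our Lemma 1 is their argument applied to sizes. Without incentives or restrictions on the algorithm, budgeted matching has a PTAS [3].

**Limits of greedy algorithms.** Priority algorithms were introduced in [5], and Borodin and Lucier [4] use them to bound truthful greedy combinatorial auctions. Dütting, Gkatzelis and Roughgarden [8] bound the performance of deferred-acceptance auctions for knapsack. Those auctions make rejections final but postpone acceptances. Our adversary repeatedly restricts attention to a crowded subinterval, an idea familiar from lower bounds for online labeling [6].

**Threshold rules.** Density thresholds that rise during the run give logarithmic ratios for online knapsack [17]. Our mechanisms compare the density of an ad with the value collected so far. This test comes from the linear-time submodular maximization algorithms of Kuhnle [12] and of Li, Feldman, Kazemi and Karbasi [13], where the selected set may exceed the capacity. We use it with a tower of multipliers that keeps the set feasible, together with a placement rule that is final and monotone.

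## 2 Preliminaries

There are $k\ge2$ positions and the capacity is $1$. An *ad* consists of a name $i$, a size $s_i\in(0,1]$, and a value $v_{ij}\ge0$ for each position $j$. An instance is a finite set of ads with distinct names. A feasible allocation matches ads of total size at most $1$ to distinct positions. Its welfare is the total value of the matched pairs. The *density* of a pair is $v_{ij}/s_i$. Ties are broken by name and then by position, and ads with no positive value are ignored.

Agents are *single-parameter* if $v_{ij}=v_ia_{ij}$, where the click-through rates (CTRs) $a_{ij}$ are public and $v_i$ is private. In a *position auction*, $a_{ij}=a_j$ with $a_1>\dots>a_k>0$.

We write $\mathrm{OPT}$ for the optimal welfare, $\mathrm{ALG}$ for the welfare of an algorithm, and $v_{max}=\max_{i,j}v_{ij}$. An ad is *small* if its size is at most $1/2$, and $\mathrm{OPT}_{1/2}$ is the optimum over small ads. At most one other ad fits, so $\mathrm{OPT}\le\mathrm{OPT}_{1/2}+v_{max}$. Hence, if $\mathrm{OPT}_{1/2}\le c\cdot\mathrm{ALG}$, then running the algorithm with probability $c/(c+1)$ and $G(v_{max})$ otherwise is a $(c+1)$-approximation.

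Logarithms are in base $2$ unless indicated. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(\ell+1)=2^{\mathrm{tow}(\ell)}$. Then $\log^*x$ is the least $\ell$ with $\mathrm{tow}(\ell)\ge x$.

**Definition 1 (Priority Algorithm [5]).** A priority algorithm knows $k$ and, in a position auction, the CTRs. It does not know the instance or the number of ads. In each step it chooses a total order on all possible ads, as a function of the ads it has seen. It is shown the first unseen ad of the instance in that order. It then either rejects this ad or places it in a free position, subject to the capacity. The decision is final.

Priority algorithms are deterministic unless we say otherwise. The definition restricts the allocation rule only, and not the payments.

**Observation 1.** Suppose that an algorithm runs through a sequence of tests, each concerning one ad, in an order fixed in advance over all possible ads. Suppose that the outcome of a test, and the position given to an ad that passes it, depend only on the test, the ad, and the earlier placements. Then the algorithm is a priority algorithm.

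*Proof.* Order the possible ads by the first remaining test that they would pass if no other ad were placed in the meantime. Put the ads that would pass no test last. The first unseen ad is then the next one to be placed, if there is one. ∎

This covers the greedy rules of [2] and both of our mechanisms.

**Definition 2 (Monotone Rule).** Fix the reports of the other agents. Let $q_i(b,s)$ be the CTR that agent $i$ receives with bid $b$ and size $s$, or $0$ if she is not placed. A rule is monotone if $q_i$ is always non-decreasing in $b$ and non-increasing in $s$.

**Lemma 1 ([1, 14]).** A monotone rule with payments $b\,q_i(b,s)-\int_0^bq_i(x,s)\,dx$ is truthful, even if an agent can also overstate her size.

*Proof.* At any reported size $s\ge s_i$, Myerson's lemma [14] shows that bidding $v_i$ is optimal and gives utility $\int_0^{v_i}q_i(x,s)\,dx$. This is largest at $s=s_i$. ∎

The rule $G(v_{max})$ is monotone, so a lottery between it and a monotone rule is universally truthful.

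## 3 Warm Up: Large Ads and Random Sampling

The two facts in this section are routine, and they locate the question. The first is the familiar obstruction from knapsack.

**Proposition 1.** If sizes are unrestricted and all CTRs lie in $[1/2,1]$, no priority algorithm has ratio below $\sqrt k/2$.

*Proof.* Take one ad of value $\sqrt k$ and size $1$, and $k$ ads of value $1$ and size $1/k$. Consider the first ad shown. If it is rejected, the algorithm gets nothing on the instance consisting of this ad alone. If it is the large ad and is placed, then $\mathrm{ALG}\le\sqrt k$ and $\mathrm{OPT}\ge k/2$. If it is another ad and is placed, keep only that ad and the large one. Then $\mathrm{ALG}\le1$ and $\mathrm{OPT}\ge\sqrt k/2$. ∎

The second is the sample-and-threshold method from secretary problems (see, e.g., [11]).

**Proposition 2.** For general matching, a randomized priority algorithm guarantees $\mathrm{OPT}\le128\,\mathbb E[\mathrm{ALG}]+9v_{max}$.

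*Proof.* Consider small ads only. Write $O=\mathrm{OPT}_{1/2}$, and assume $v_{max}\le O/8$, since otherwise the claim is immediate. Mark each name independently with probability $1/2$. Inspect and reject the marked ads, and let $B$ be their optimum. Then scan the unmarked pairs of density at least $B/8$ in decreasing order of value, accepting each pair that keeps the allocation feasible.

The marked part of an optimal solution has mean value $O/2$ and variance at most $O^2/32$. By Chebyshev's inequality, with probability at least $1/2$ its marked and unmarked parts are both worth at least $O/4$. In that event $O/4\le B\le O$, and the scanned pairs of the optimal solution are worth at least $O/4-B/8\ge O/8$.

If some scanned pair does not fit, half of the capacity is already filled, so $\mathrm{ALG}\ge B/16\ge O/64$. Otherwise each scanned optimal pair shares an ad or a position with an accepted pair of at least its value, so $\mathrm{ALG}\ge O/16$. ∎

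What remains is the format used in [2], namely a deterministic algorithm combined with $G(v_{max})$.

## 4 Matching with a Capacity Constraint

Let $K$ be the least integer $K\ge2$ with $K\ge2\log_Kk+4$. Then $K=O(\log k/\log\log k)$. The *class* of a pair of positive value is $\lfloor\log_Kv_{ij}\rfloor$.

**Mechanism 1.** Consider small ads only, and let $V$ denote the current welfare.

1. Accept the pair of highest value, and call this value $v_0$.
2. Scan the pairs of value at least $v_0/k$ in decreasing order of class, and within a class in decreasing order of density. Accept $(i,j)$ if ad $i$ and position $j$ are both free and $v_{ij}\ge Ks_iV$.

**Output:** the accepted pairs.

### 4.1 Approximation Guarantees

**Theorem 1.** Mechanism 1 is a polynomial-time priority algorithm. Its output is feasible and satisfies $\mathrm{OPT}_{1/2}\le(3K+1)\,\mathrm{ALG}$. For single-parameter agents it is monotone.

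*Proof.* Observation 1 shows that it is a priority algorithm.

**Feasibility.** Fix a class in which step 2 accepts some pair, and let $V'$ be the welfare just before the last such acceptance. All pairs that step 2 accepts in this class have density at least $KV'$. Their total value is at most $V'$, because $V'$ includes $v_0$ and all of them except the last, whose value is at most $v_0$. So their total size is at most $1/K$. At most $\log_Kk+2\le K/2$ classes are scanned, so step 2 uses capacity at most $1/2$. So does step 1.

**Welfare.** Split an optimal solution over small ads into three parts.

- Pairs of value below $v_0/k$ contribute at most $v_0\le\mathrm{ALG}$.
- Other pairs with $v_{ij}<Ks_i\,\mathrm{ALG}$ contribute at most $K\cdot\mathrm{ALG}$.
- Every remaining pair passes the threshold when it is scanned. So it is accepted, or it shares an ad or a position with an earlier accepted pair. That pair has at least the same class, and hence value above $v_{ij}/K$. Each accepted pair is charged at most twice, so this part contributes at most $2K\cdot\mathrm{ALG}$.

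**Monotonicity.** Suppose that agent $i$ receives position $j$, and let her raise her bid or reduce her size. If she is now chosen in step 1, she receives her highest CTR. Otherwise she is chosen in step 1 of neither run. Both runs then agree with the run without her until she is placed.

The pair $(i,j)$ comes no later in the new scan than in the old one. If she is still free when it is reached, the accepted pairs form a subset of those that preceded her placement in the old run. So $j$ is free and she passes the threshold. If she is no longer free, she was placed through an earlier pair. Her own pairs are scanned in non-increasing order of value, so her CTR is at least $a_{ij}$. ∎

### 4.2 A Matching Lower Bound

We use Hardy's inequality [10, Theorem 326]: for $p>1$ and non-negative $x_1,x_2,\dots$,
$$\sum_{m\ge1}\Big(\frac{x_1+\dots+x_m}{m}\Big)^p\le\Big(\frac p{p-1}\Big)^p\sum_{t\ge1}x_t^p .$$

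**Theorem 2.** For all sufficiently large $k$ and every priority algorithm for general matching, there is an instance with all sizes at most $1/\sqrt k$ on which
$$\mathrm{OPT}\ge\Omega\Big(\frac{\log k}{\log\log k}\Big)\cdot\max\{\mathrm{ALG},v_{max}\}.$$

*Proof.* Let $m_0=\lceil\sqrt k\rceil$ and $H=\sum_{m=m_0}^k1/m\ge\frac12\ln k-1$. Define $p>1$ by $1/p=1-1/\ln H$, and put
$$c=\frac{p-1}{p}\,H^{1/p}=\frac{H}{e\ln H}.$$
For each position $j$ and each integer $m\in[m_0,k]$, create an ad $e_{j,m}$ of size $1/m$. It has value $m^{-1/p}$ for position $j$ and value $0$ elsewhere.

Run the algorithm on all of these ads. Let $x_t$ be the value realized by its $t$-th placement, with $x_t=0$ if there is none. The capacity constraint gives $\sum_tx_t^p\le1$. By Hardy's inequality, some $m\in[m_0,k]$ satisfies
$$x_1+\dots+x_m\le m^{1-1/p}/c .$$
Indeed, otherwise the left side of Hardy's inequality would exceed $H/c^p=(p/(p-1))^p$.

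If the algorithm makes fewer than $m$ placements, keep the whole instance. Otherwise keep the ads seen up to the $m$-th placement, together with the ads $e_{j,m}$ for the $m$ positions $j$ occupied at that time. The run on this instance begins in the same way, and afterwards no unseen ad has positive value for a free position.

In both cases $\mathrm{ALG}=x_1+\dots+x_m$. The instance contains ads $e_{j,m}$ for $m$ distinct positions, so $\mathrm{OPT}\ge m^{1-1/p}\ge c\cdot\mathrm{ALG}$. Finally, $v_{max}\le m_0^{-1/p}$ gives $\mathrm{OPT}\ge m_0v_{max}\ge c\,v_{max}$. ∎

## 5 From Matching to Position Auctions

The proof of Theorem 2 uses ads that can profit from only one position. In a position auction, an ad that finds its position taken can use a nearby one. An algorithm can therefore make several attempts, each with its own share of the positions. We show that about $\log^*k$ attempts are sufficient and necessary.

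### 5.1 A Monotone Mechanism

**Preliminaries.** The *value ordering* lists ads by decreasing $v_i$. The *rank* of an ad in a set is its place in this ordering. Put $a_j=0$ for $j>k$, and $A(m)=a_1+\dots+a_m$. For a set $S$ of ads, let $v_{(r)}$ be the value of its ad of rank $r$, and let $N_S(x)$ count its ads of value above $x$. The welfare of $S$ in sorted order, ignoring the capacity, is
$$f(S)=\sum_ra_rv_{(r)}=\int_0^\infty A(N_S(x))\,dx. \tag{1}$$
The marginal value of an ad $i\notin S$ is therefore
$$f(i\mid S)=f(S\cup\{i\})-f(S)=\int_0^{v_i}a_{N_S(x)+1}\,dx .$$
It is non-decreasing in $v_i$, non-increasing in $S$, and at most $a_1v_i$.

Define
$$\kappa_1=32,\qquad\kappa_{\ell+1}=2^{\kappa_\ell/2^{\ell+1}},$$
so that $\kappa_2=2^8$ and $\kappa_3=2^{32}$. Let $P$ be the least $\ell\ge1$ with $\kappa_{\ell+1}\ge k$. The inequality $\kappa_\ell\ge4^{\ell+1}\mathrm{tow}(\ell-1)$ holds for $\ell=1,2$, and then for all $\ell$ by induction. Hence $P\le\log^*k$.

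The *padded size* of ad $i$ is $\bar s_i=s_i+1/k$, and $\bar s(T)=\sum_{i\in T}\bar s_i$. The *upper part* of the page consists of the first $\lceil k/2\rceil$ positions. The *lower part* consists of the rest.

**Mechanism 2.** Consider small ads only, and let $S$ denote the set of ads placed so far.

1. Place the first ad $i_0$ of the value ordering in position $1$.
2. For $t=1,\dots,P$, make one pass with multiplier $\kappa=\kappa_{P+1-t}$. Scan the ads outside $S$ in the value ordering, and select ad $i$ if
$$f(i\mid S)\ge\kappa\,\bar s_i\,f(S).$$
Let $r\ge2$ be the rank of the selected ad in $S\cup\{i\}$. Its *target* is position $1+(r-2)P+t$. Place it there if the target lies in the upper part. Otherwise place it in the first free position of the lower part.

**Output:** the resulting allocation.

This is a polynomial-time priority algorithm by Observation 1. It never checks the capacity. Instead, each pass limits how much $f(S)$ can still grow, and this limits the space used by the next pass.

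**Lemma 2.** At the end of a pass with multiplier $\kappa$, every set $T$ of small ads satisfies $f(S\cup T)\le(1+\kappa\,\bar s(T))f(S)$.

*Proof.* Each $i\in T\setminus S$ failed its test at some set $S'\subseteq S$. Hence $f(i\mid S)\le f(i\mid S')<\kappa\bar s_if(S')\le\kappa\bar s_if(S)$. Sum over $i$ and use submodularity. ∎

**Lemma 3.** The output of Mechanism 2 is feasible.

*Proof.* Let $x_\ell$ be the total padded size selected in the pass with multiplier $\kappa_\ell$. Put $w=2^{-(\ell+1)}$ and $\lambda=x_\ell/w$. We claim that $\lambda\le1$.

A selected ad has $\kappa_\ell\bar s_i\le1$, because $f(i\mid S)\le a_1v_{i_0}\le f(S)$. Selecting it multiplies $f(S)$ by at least $1+\kappa_\ell\bar s_i\ge2^{\kappa_\ell\bar s_i}$. So the whole pass multiplies $f(S)$ by at least $2^{\kappa_\ell x_\ell}=\kappa_{\ell+1}^\lambda$.

In the first pass, $\ell=P$ and the factor is at most $k\le\kappa_{P+1}$, so $\lambda\le1$. In a later pass, Lemma 2 applied to the preceding pass bounds the factor by $1+\lambda w\kappa_{\ell+1}$. If $\lambda>1$, Bernoulli's inequality gives
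$$\kappa_{\ell+1}^\lambda\ge1+\lambda(\kappa_{\ell+1}-1)>1+\lambda w\kappa_{\ell+1},$$
a contradiction. This proves the claim.

The passes therefore select total padded size less than $\sum_{\ell\ge1}2^{-(\ell+1)}=1/2$. Since $i_0$ is small, the capacity is respected. The passes also select fewer than $k/2$ ads, so the lower part does not run out.

Finally, a target is at least $2$ and determines the pair $(r,t)$. Within one pass, the ranks $r$ of the selected ads strictly increase. So no two ads have the same target. ∎

**Theorem 3.** Mechanism 2 is monotone.

*Proof.* Suppose that agent $i$ is placed, and let her raise her bid or reduce her size. If she is now $i_0$, she receives position $1$. Otherwise she is $i_0$ in neither run, and both runs agree with the run without her until she is selected.

In the old run, let her be selected in pass $t$, when the current set is $S$. In the new run, her turn in pass $t$ comes no later. If she has not been selected by then, the current set is a subset of $S$. The left side of her test has not decreased and the right side has not increased, so she passes.

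She is thus selected in some pass $t'\le t$, at some set $S'\subseteq S$. Her rank at selection has not increased, and so neither has her target. If the new target lies in the upper part, her position is at least as good as before. Otherwise she is sent to the lower part in both runs, and in the new run no more ads have been sent there before her. ∎

### 5.2 Approximation Guarantees

**Theorem 4.** For all CTRs, Mechanism 2 satisfies $\mathrm{OPT}_{1/2}\le130\log^*k\cdot\mathrm{ALG}$. If $a_j=j^\beta-(j-1)^\beta$ with $0<\beta<1$, it satisfies $\mathrm{OPT}_{1/2}\le65(2\log^*k)^{1-\beta}\,\mathrm{ALG}$.

*Proof.* Let $S$ be the final set. A feasible set has padded size at most $2$, and the last multiplier is $32$. So Lemma 2 gives $\mathrm{OPT}_{1/2}\le65f(S)$.

Put $D=2P$. We claim that the ad of rank $r$ in $S$ has position at most $1+D(r-1)$. This is clear for $r=1$. For $r\ge2$, its rank at selection was at most $r$, so its target was at most $1+P(r-1)$. If it was sent to the lower part, its target was at least $k/2+1$, and then its position is at most $k\le D(r-1)$. Hence
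$$\mathrm{ALG}\ge\sum_rv_{(r)}a_{1+D(r-1)}. \tag{2}$$
Splitting the sum in (1) into blocks of $D$ terms gives
$$f(S)\le D\sum_rv_{(1+D(r-1))}\,a_{1+D(r-1)}\le D\cdot\mathrm{ALG},$$
which proves the first bound.

For the second, extend the formula $a_j=j^\beta-(j-1)^\beta$ to all $j$. The extended sequence is still decreasing, so (2) remains valid. Moreover,
$$a_{1+D(r-1)}\ge\frac{(Dr)^\beta-(D(r-1))^\beta}{D}=D^{\beta-1}a_r .$$
Thus $\mathrm{ALG}\ge D^{\beta-1}f(S)$. ∎

By Lemma 1, Mechanism 2 gives a deterministic truthful mechanism with these ratios when all ads are small. For arbitrary sizes, a lottery with $G(v_{max})$ gives a universally truthful mechanism whose ratio is larger by one.

**Remark.** Sorting $S$ once at the end would give ratio $65$ on small ads. So the choice of ads can be made final at constant cost. The growing loss appears when their positions must be final too.

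### 5.3 A Matching Lower Bound

**Theorem 5.** Let $F=\lfloor(\log^*k)/3\rfloor\ge7$, let $1/F\le\beta<1$, and let $a_j=j^\beta-(j-1)^\beta$. For every priority algorithm there is an instance with all sizes at most $2^{-F}$ on which
$$\mathrm{OPT}\ge\frac{F^{1-\beta}}{144}\cdot\max\{\mathrm{ALG},v_{max}\}.$$

For fixed $\beta$, this matches the second bound of Theorem 4. For $\beta=1/F$ we have $F^{1-\beta}\ge F/2$, which matches the first.

**Roadmap.** The adversary offers a line of ad types, along which the value falls and the size falls faster. It plays in rounds, and each round doubles a lower bound on the optimum. The input may end after any round, so the algorithm must keep placing ads. It has capacity for the most valuable available types in only a few rounds. The other types take little space, but they occupy positions that later rounds will need. The adversary waits until the positions needed next are crowded, and then withdraws all types except a few of the most valuable ones. This reproduces the game at a much smaller scale, with fewer free positions. After $F$ repetitions, some range of positions would have to supply more clicks than it has.

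**The pool.** Put $c=F^{1-\beta}/144$ and $Q=2^{1/\beta}$. Then $2<Q\le2^F$ and $(Q^z)^\beta=2^z$. Define
$$R_0=2^F,\qquad R_{g+1}=2^{R_g^2}.$$
All of these numbers are powers of two larger than $4F$. For every integer $u\in(R_F,2R_F]$, the pool contains $2^{4FR_F}$ ads of *type* $u$. They have distinct names, value $2^{-u}$, and size $Q^{-2u}/4\le2^{-F}$.

The pool has at most $2^{(4F+1)R_F}\le R_{F+1}$ ads. Since $\log^*(2^{x^2})\le2+\log^*x$ for $x\ge4$,
$$\log^*R_{F+1}\le2F+3+\log^*F<3F\le\log^*k .$$
So the pool has fewer than $k$ ads. In particular, $A(m)=m^\beta$ for every number $m$ of ads that can arise.

The adversary always shows the ad of the pool that comes first in the algorithm's current order, and removes it from the pool. It may also delete ads from the pool, but it never adds any. At every moment, therefore, the ads shown so far form an instance on which the algorithm makes exactly the decisions it has made.

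**The rounds.** Let $n_u$ be the number of ads of type $u$ shown so far, and define the potential
$$\Phi=\sum_u2^{-u}n_u^\beta .$$
Ads of one type occupy distinct positions, so the algorithm's welfare is at most $\Phi$.

Rounds are numbered $b=R_F+1,R_F+2,\dots$ In round $b$, the adversary deletes all types below $b$ and then shows ads until $\Phi\ge2^b$. We play round $b$ only if type $b$ has not been deleted. The round then terminates, because showing all ads of type $b$ would give $\Phi\ge2^{4R_F-b}\ge2^b$.

**Lemma 4.** At the end of round $b$:

1. $2^b\le\Phi\le2^b+1$;
2. $n_u\le2Q^{b+u}$ for every $u$;
3. the instance shown so far has $\mathrm{OPT}\ge2^b/8$.

*Proof.* Each ad raises $\Phi$ by at most $1$. By induction, every round starts with $\Phi\le2^{b-1}+1<2^b$, and the first claim follows. Before the last ad of the round we have $2^{-u}n_u^\beta<2^b$, that is, $n_u<Q^{b+u}$. This gives the second claim.

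For the third, let $S$ be the set of shown ads of types $u\ge b$. Its total size is at most $\frac12\sum_{u\ge b}Q^{b-u}\le1$, so it is feasible. No type below $b$ is shown in round $b$. Hence the types in $S$ contribute at least $2^b-(2^{b-1}+1)\ge2^b/4$ to $\Phi$. For $u\ge b$ and $x\in[2^{-u-1},2^{-u})$, we have $N_S(x)\ge n_u$. So (1) gives
$$f(S)\ge\sum_{u\ge b}2^{-u-1}n_u^\beta\ge2^b/8 . \qquad∎$$

Every instance that arises at the end of a round has $v_{max}\le1$ and $\mathrm{OPT}\ge F\ge c$. If one of them has $\mathrm{ALG}<\mathrm{OPT}/c$, the theorem follows. So suppose, for contradiction, that however the adversary plays, the welfare $\mathrm{ALG}_b$ at the end of round $b$ satisfies
$$\mathrm{ALG}_b\ge\frac{2^b}{8c}=18F^{\beta-1}2^b . \tag{3}$$

**Credits and loads.** Consider an ad of type $u$ that is placed in position $j$ during round $b$. Its *depth* is $z=b+u$. Its *credit* is its realized value divided by $2^b$, which equals $a_j/2^z$. We call it *low* if $j>FQ^z$.

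The *load* of an integer $z$ is the total credit of the placed ads of depth $z$ that are not low. These ads occupy distinct positions among the first $FQ^z$. Hence, at all times,
$$\text{the load of }z\text{ is at most }(FQ^z)^\beta/2^z=F^\beta. \tag{4}$$
Loads never decrease, because placements are final.

**States.** Let $I=(b_0,b_0+R]$ be an interval of types. The game is *in state $I$* if all of the following hold:

- the rounds up to $b_0$ have been played, and no others;
- no type in $I$ has been deleted;
- all types above $I$ have been deleted.

The *window* of $I$ is the set of integers in $(2b_0,2b_0+2R]$. The *congestion* of the state is the total load of its window divided by $R$. By (4), the congestion is at most $2F^\beta$. The game starts in state $(R_F,2R_F]$, with congestion $0$.

The next lemma is the core of the proof.

**Lemma 5.** Let $0\le g<F$. From a state of length $R_{g+1}$, the adversary can reach a state of length $R_g$ whose congestion is larger by at least $3F^{\beta-1}$.

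*Proof.* Write $R=R_{g+1}$, $J=R_g$ and $\delta=F^{\beta-1}$, and let $I=(b_0,b_0+R]$ be the current state. Consider what happens if the adversary plays all rounds $b\in I$, deleting only the types that these rounds require.

*Step 1: the total credit is large.* Let $C_b$ be the credit earned in round $b$. Then
$$\mathrm{ALG}_b=\mathrm{ALG}_{b_0}+\sum_{b_0<b'\le b}2^{b'}C_{b'},\qquad\mathrm{ALG}_{b_0}\le2^{b_0+1}.$$
Divide by $2^b$, sum over $b\in I$, and apply (3). This gives $18\delta R\le2+2\sum_{b\in I}C_b$. Since $\delta R\ge R/F\ge1$,
$$\sum_{b\in I}C_b\ge8\delta R .$$

*Step 2: low ads earn little credit.* A low ad of depth $z$ has
$$a_j\le A(j)/j=j^{\beta-1}\le(FQ^z)^{\beta-1},$$
so its credit is at most $\delta/Q^z$. At the end of round $b$, put $y_u=n_u/Q^{b+u}$. Lemma 4 gives $y_u\le2$, and hence $y_u\le2y_u^\beta$. The low ads of round $b$ therefore earn at most
$$\delta\sum_uy_u\le2\delta\sum_uy_u^\beta=2\delta\,\Phi/2^b\le4\delta .$$
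Over all rounds in $I$, low ads earn at most $4\delta R$.

*Step 3: the most valuable types earn little credit.* Call an ad placed in round $b$ *heavy* if its type is $u=b+h$ with $0\le h<2J$. Let $x_b$ be the capacity consumed in round $b$. At most $4x_bQ^{2u}$ ads of type $u$ are placed in that round, so they earn at most
$$\frac{(4x_bQ^{2u})^\beta}{2^{b+u}}\le4x_b^\beta\,2^h .$$
Summing over $h$ gives at most $4^{J+1}x_b^\beta$. Since $\sum_bx_b\le1$, concavity shows that heavy ads earn at most $4^{J+1}R^{1-\beta}$ over all rounds in $I$. Now $\beta\ge1/F$ and $J\ge4F$, so
$$R^\beta\ge2^{J^2/F}\ge2^{4J}\ge F\cdot4^{J+1}.$$
Heavy ads therefore earn at most $R/F\le\delta R$.

*Step 4: the remaining credit lands ahead of the adversary.* Call an ad placed during these rounds *useful* if it is neither low nor heavy. By Steps 1–3, useful ads earn at least $3\delta R$. The round and the type of a useful ad both lie in $I$, so its depth lies in the window of $I$.

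Split $I$ into the $R/J$ intervals $I_t=(b_t,b_t+J]$, where $b_t=b_0+tJ$ and $0\le t<R/J$. Their windows partition the window of $I$. Suppose that a useful ad of type $u$, placed in round $b$, has its depth in the window of $I_t$. Since it is not heavy,
$$2b+2J\le b+u\le2b_t+2J,$$
and so $b\le b_t$. Thus this ad has already been placed by the end of round $b_t$.

Let $L_t$ be the total load of the window of $I_t$ at the end of round $b_t$. Let $L$ be the total load of the window of $I$ in the current state. We have shown that
$$\sum_tL_t\ge L+3\delta R .$$
Hence some $t$ satisfies $L_t/J\ge L/R+3\delta$.

The algorithm is deterministic, so the adversary can compute this $t$ in advance. It plays only the rounds up to $b_t$, and then deletes all types above $I_t$. The game is now in state $I_t$, with the required congestion. ∎

*Proof of Theorem 5.* Apply Lemma 5 for $g=F-1,\dots,0$. The final state has congestion at least $F\cdot3F^{\beta-1}=3F^\beta$, whereas (4) bounds it by $2F^\beta$. This contradiction shows that (3) fails in some play. The ads shown up to that point form the required instance. ∎

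## 6 Conclusions

No deterministic priority algorithm, even when combined with $G(v_{max})$, achieves a constant ratio for position auctions with a capacity constraint. In this sense the displacement used in [2] cannot be avoided. Giving it up costs a factor of only $\Theta(\log^*k)$, compared with $\Theta(\log k/\log\log k)$ for general matching. In both settings, monotonicity costs at most a further constant factor.

Three questions remain. Our lower bounds concern a single priority algorithm combined with $G(v_{max})$, and we do not know whether the better of two arbitrary priority algorithms can achieve a constant. The bounds also use the fact that the algorithm is not told the number of ads, and we do not know how much this information helps. Finally, it would be interesting to determine the optimal ratio for every sequence of CTRs, as Theorems 4 and 5 do for power laws.
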